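\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\Gg}{\Gamma^{\nabla}}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Generalized forward-backward splitting: Exact rates under degenerate metrics and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact rate of asymptotic regularity of generalized forward-backward splitting (G-FBS) in a positive semi-definite metric. For a cocoercive forward operator, the worst-case squared residual is found in closed form for every iteration number $k$ and every normalized step size $\ell\in\,]0,2[$. It is strictly smaller than any bound that follows from averagedness. If the forward operator is the gradient of a convex function, while the backward operator is still an arbitrary monotone one, the worst case drops to $k^k/(k+1)^{k+1}$, the constant of the proximal point algorithm. For $\ell\le1$ this happens precisely when $k\ge3$, and for every $\ell<2$ it happens for all large $k$. The factor $2/(2-\ell)$ in the known estimates is thereby removed. The results apply to the Condat--V\~u and PAPC algorithms.
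\end{abstract}

\section{Introduction}

\subsection{Rates of forward-backward splitting algorithms}
Let $\cA:\cH\to2^\cH$ be monotone and $\cB:\cH\to\cH$ be cocoercive. Many first-order methods for the inclusion $0\in(\cA+\cB)x^\star$ are instances of the G-FBS scheme
\begin{equation}\label{gfbs}
0\in\cA x^{k+1}+\cB x^k+\cQ(x^{k+1}-x^k),
\end{equation}
in which the metric $\cQ$ is positive semi-definite and may have a kernel. Xue \cite{xue} analyzed \eqref{gfbs} when $\cA$ is maximally monotone, $\cB$ is $\beta^{-1}$-cocoercive, $\ran\cQ$ is closed and contains $\ran\cB$, and $\cQ\succeq\nu\cI$ on $\ran\cQ$. If $\ell=\beta/\nu<2$, the main theorem there \cite[Theorem 3.1]{xue} gives the weak convergence of $\{\cQ x^k\}_{k\in\N}$ and the rate
\begin{equation}\label{rate}
\|x^{k+1}-x^k\|_\cQ^2\le\Gamma\,\|x^0-x^\star\|_\cQ^2
\end{equation}
with $\Gamma=\frac{2}{2-\ell}\cdot\frac1{k+1}$. The convergence theory in degenerate metrics has been developed further in \cite{bcln,xuezhang,alcantara}. Our subject is the best constant in \eqref{rate}.

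For the proximal point algorithm (PPA), that is, for $\cB=0$, Gu and Yang \cite{guyang} showed that the best constant is
\[
P_k:=\frac{k^k}{(k+1)^{k+1}}\sim\frac1{\re k}\qquad(P_0=1).
\]
Lieder \cite[Theorem 4.9]{lieder} bounded the residuals of $\alpha$-averaged operators for $\alpha\ge\frac12$; see \cite{az} for a short proof when $\alpha=\frac12$. The forward-backward operator is $\frac2{4-\ell}$-averaged \cite{ogura}, and this coefficient cannot be reduced \cite{hry}. Lieder's theorem therefore yields $\Gamma=\frac2{2-\ell}P_k$ whenever $\frac\ell{4-\ell}<\sqrt{k/(k+1)}$. This use of averagedness gives the best earlier bounds of the form \eqref{rate} that we know, both for cocoercive $\cB$ and for $\cB=\nabla f$.

Other rate results answer different questions. The $o(1/k)$ estimate of \cite{davisyin} concerns one fixed instance, and the faster rate of \cite{bnz} concerns a modified algorithm. Worst-case analysis in the spirit of \cite{drori,thg} has produced numerical contraction factors of primal-dual methods \cite{bphg}, as well as exact gap and objective bounds for Douglas--Rachford type methods \cite{nsjm,liuhu}.

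Two questions remain. The first is the exact constant in the setting of \cite{xue}. The second comes from the primal-dual applications of \eqref{gfbs}, where $\cA$ has a skew part but $\cB$ is a gradient: is the factor $\frac2{2-\ell}$, which is unbounded over the admissible step sizes, needed there? Table \ref{tab} summarizes our answers.

\begin{table}[h]
\centering
\caption{Constants $\Gamma$ in \eqref{rate}}\label{tab}
\small
\begin{tabular}{|l|l|l|l|}
\hline
source & $\cB$ & $\Gamma$ & $\ell=1$, $k=3$\\
\hline
\cite{xue} & cocoercive & $\frac2{(2-\ell)(k+1)}$ & $0.5$\\[3pt]
\cite{lieder,ogura} & cocoercive & $\frac2{2-\ell}P_k$ & $0.2109$\\[3pt]
\cite{guyang} & zero & $P_k$ (exact) & $0.1055$\\[2pt]
\hline
Theorem \ref{t_coco} & cocoercive & \eqref{exact} (exact for all $k$, $\ell$) & $0.2035$\\[2pt]
Theorem \ref{t_grad} & gradient & $P_k$ (exact for $k\ge k_0(\ell)$) & $0.1055$\\[2pt]
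\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{t_coco} gives the best constant in \eqref{rate} for all $k$ and $\ell$. It is attained under the assumptions of \cite{xue}, and the upper bound holds without closedness of $\ran\cQ$ or maximality of $\cA$.

\item Theorem \ref{t_grad} shows that for $\cB=\nabla f$ the best constant equals $P_k$ for all $k\ge k_0(\ell)$. For $\ell\le1$ the smallest such threshold is $k_0=3$. For $\ell>1$ our threshold is not explicit, but we also prove the explicit bound $1/(\re(k-D))$, with a delay $D=D(\ell)$ of optimal order as $\ell\uparrow2$.

\item Sect. \ref{sec_app} deduces sharp residual bounds for two primal-dual algorithms, including the critical step sizes of PAPC, at which its metric may degenerate.
\end{itemize}

\subsection{Notations and definitions}
We follow \cite{bc} for convex analysis and monotone operators. The space $\cH$ is a real Hilbert space with inner product $\ip\cdot\cdot$, and $\N=\{0,1,\dots\}$. The $\cQ$-seminorm and its dual are
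\[
\|x\|_\cQ=\ip{\cQ x}{x}^{1/2},\qquad
\|u\|_*=\sup\{\ip uz:\|z\|_\cQ\le1\}\in[0,+\infty].
\]

\begin{definition}
We denote by $\Gamma_k(\ell)$ the smallest $\Gamma$ for which \eqref{rate} holds for all spaces and data satisfying Assumption \ref{a1} below. The constant $\Gg_k(\ell)$ is defined in the same way with Assumption \ref{a2}.
\end{definition}

\section{The basic inequalities under degenerate setting}

\subsection{Assumptions and basic results}
Throughout, $\ell\in\,]0,2[$ and $\mu=\ell/2$.

\begin{assumption}[Cocoercive setting]\label{a1}
\begin{itemize}
\item[\rm(i)] $\cQ$ is linear, bounded, self-adjoint and positive semi-definite;
\item[\rm(ii)] $\cA$ is monotone;
\item[\rm(iii)] $\|\cB x-\cB x'\|_*^2\le\ell\,\ip{\cB x-\cB x'}{x-x'}$ for all $x,x'\in\cH$;
\item[\rm(iv)] $x^\star\in\zer(\cA+\cB)$, and $\{x^k\}_{k\in\N}$ satisfies \eqref{gfbs}.
\end{itemize}
\end{assumption}

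\begin{assumption}[Gradient setting]\label{a2}
Assumption \ref{a1} holds, and $\cB=\nabla f$ for a convex and Fr\'echet differentiable function $f:\cH\to\R$.
\end{assumption}

\begin{remark}\label{r_assume}
{\rm(i)} Assumption \ref{a1}-(iii) is cocoercivity measured in the metric, as is customary for positive definite metrics \cite{giselsson}. The hypotheses of \cite{xue} imply it with $\ell=\beta/\nu$. Indeed, if $u=\cQ w$ with $w\in\ran\cQ$, then $\|u\|_*^2=\ip uw\le\|u\|^2/\nu$.

{\rm(ii)} Both assumptions become weaker as $\ell$ increases. Hence $\Gamma_k(\ell)$ and $\Gg_k(\ell)$ are nondecreasing in $\ell$.
\end{remark}

As in \cite{xue,bcln}, we pass to reduced variables. Indices range over $\N\cup\{\star\}$, with the convention $\star+1=\star$. Put
\[
y_j=\sqrt\cQ\,(x^j-x^\star),\qquad d_j=y_j-y_{j+1},
\]
so that \eqref{rate} reads $\|d_k\|^2\le\Gamma\|y_0\|^2$.

\begin{lemma}\label{l_red}
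Under Assumption \ref{a1}, there are vectors $g_j\in\cH$, with $g_\star=0$, such that $a_j:=d_j-g_j$ and $g_j$ satisfy, for all $i,j$,
\begin{align}
\ip{a_i-a_j}{y_{i+1}-y_{j+1}}&\ge0,\label{mono}\\
\|g_i-g_j\|^2&\le\ell\,\ip{g_i-g_j}{y_i-y_j}.\label{coco}
\end{align}
Under Assumption \ref{a2}, there are also numbers $f_j$, with $f_\star=0$, such that
\begin{equation}\label{interp}
f_i\ge f_j+\ip{g_j}{y_i-y_j}+\tfrac1{2\ell}\|g_i-g_j\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
If $\|u\|_*<\infty$, then $|\ip uz|\le\|u\|_*\|\sqrt\cQ z\|$ for all $z$. By the Riesz theorem, there is a unique $\hat u$ in the closure of $\ran\sqrt\cQ$ with $\ip uz=\ip{\hat u}{\sqrt\cQ z}$ for all $z$. The map $u\mapsto\hat u$ is linear, and $\|\hat u\|=\|u\|_*$. Let $g_j$ be the image of $\cB x^j-\cB x^\star$. Then \eqref{coco} is Assumption \ref{a1}-(iii). Inequality \eqref{mono} is the monotonicity of $\cA$, applied to $\cQ(x^j-x^{j+1})-\cB x^j\in\cA x^{j+1}$.

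Inequality \eqref{interp} is the usual interpolation inequality \cite{thg}, and its standard proof works in a seminorm. Assumption \ref{a1}-(iii) gives $\|\nabla f(x)-\nabla f(x')\|_*\le\ell\|x-x'\|_\cQ$. Convexity and integration along a segment then give, for every $z$,
\[
f(x^j)+\ip{\nabla f(x^j)}{x^i-z-x^j}\le f(x^i-z)\le f(x^i)-\ip{\nabla f(x^i)}{z}+\tfrac\ell2\|z\|_\cQ^2 .
\]
With $f_j=f(x^j)-f(x^\star)-\ip{\nabla f(x^\star)}{x^j-x^\star}$, this becomes
\[
f_i-f_j-\ip{g_j}{y_i-y_j}\ge\ip{g_i-g_j}{\sqrt\cQ z}-\tfrac\ell2\|\sqrt\cQ z\|^2.
\]
Now let $\sqrt\cQ z$ tend to $(g_i-g_j)/\ell$.
\end{proof}

\begin{lemma}\label{l_lim}
Under Assumption \ref{a1}, the vectors $u=y_i-y_j$ and $v=y_{i+1}-y_{j+1}$ satisfy $\|v\|\le\|u\|$ and
\begin{equation}\label{limacon}
(1-\mu)\|u-v\|^2\le(1-\mu)\|u\|^2+2\mu\|u\|\|v\|-(1+\mu)\|v\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $g=g_i-g_j$. By \eqref{coco}, $\|g-\mu u\|\le\mu\|u\|$. Hence \eqref{mono} gives
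\[
\|v\|^2\le\ip{u-g}{v}\le(1-\mu)\ip uv+\mu\|u\|\|v\|,
\]
and both assertions follow.
\end{proof}

The equality curve of \eqref{limacon} is a lima\c{c}on. It is a special case of the ovals that bound the scaled relative graph of a composition of averaged operators \cite[Theorem 1]{hry}.

\subsection{Planar instances}
For lower bounds we take $\cH=\R^2=\C$, $\cQ=\cI$ and $x^\star=0$.

\begin{fact}\label{f_plane}
Let $\omega\in\R$, let $\zeta\in\C$ satisfy $|\zeta-\mu|\le\mu$, and put $z=(1-\zeta)/(1+\ri\omega)$. Then $\Gamma_k(\ell)\ge|z|^{2k}|1-z|^2$. Moreover,
\begin{equation}\label{lower}
\Gg_k(\ell)\ge\max\{P_k,\ \ell^2(1-\ell)^{2k}\},\qquad k\ge1.
\end{equation}
\end{fact}
\begin{proof}
The operators $\cA x=\ri\omega x$ and $\cB x=\zeta x$ satisfy Assumption \ref{a1}, and $x^k=z^kx^0$. If $\zeta$ is real, then $\cB$ is the gradient of a convex function. For \eqref{lower}, take $(\omega,\zeta)=(k^{-1/2},0)$, which is the example of \cite{guyang}, and $(\omega,\zeta)=(0,\ell)$.
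\end{proof}

\begin{remark}
Every planar instance in Sects. 2--4 can be made degenerate. On $\C\times\R$, use $\cQ=\nu\cI\oplus0$ and the operators $\nu\cA\oplus\cI$ and $\nu\cB\oplus0$. These data satisfy \cite[Assumption 1]{xue} with $\beta=\nu\ell$ and give the same ratio in \eqref{rate}. Our exact constants are therefore exact in that setting too.
\end{remark}

\section{The G-FBS algorithm with a cocoercive operator}

\subsection{An estimate for discs}
We shall enclose the lima\c{c}on in a disc that depends on $k$. This disc extends beyond the point $1$, so results on averaged operators do not apply to it. The next lemma covers such discs. For $p+cs=1$ and $c\le1$ it reduces to Lieder's estimate \cite{lieder}, and the square in its proof generalizes the one in \cite[Theorem 1]{az}.

\begin{lemma}\label{l_disc}
Let $p,s,c>0$ with $p+s\ge1$. Put $N=p/(cs)$ and
\[
q(u,v)=(p+cs)\|u\|^2-\|v\|^2-c\|u-v\|^2 .
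\]
Suppose that $q(y_j,y_{j+1})\ge0$ and $q(d_j,d_{j+1})\ge0$ for all $j\in\N$. Suppose also that either {\rm(a)} $N=k$, or {\rm(b)} $N\ge k$ and $s=(1+\sqrt p)^2$. Then $\|d_k\|^2\le sp^k\|y_0\|^2$.
\end{lemma}
\begin{proof}
Put $H_j=\|d_j\|^2-s\|y_j\|^2$ and $q_j=q(y_j,y_{j+1})$, so that
\begin{equation}\label{d1}
p\|y_j\|^2-\|y_{j+1}\|^2=cH_j+q_j .
\end{equation}
With $t=1+p-s$ and $\Lambda=cs+p/c+(p+s-1)>0$, we claim that
\begin{equation}\label{d2}
\begin{split}
\Lambda(pH_j-H_{j+1})={}&\|y_{j+2}-ty_{j+1}+py_j\|^2\\
&+s(q_{j+1}-pq_j)+\frac pc\big(q(d_j,d_{j+1})-sq_j\big).
\end{split}
\end{equation}
To check this, represent $\sum\alpha_{il}\ip{y_{j+i}}{y_{j+l}}$ by the symmetric polynomial $\sum\alpha_{il}z^iw^l$. Let $X=zw-p$ and $Y=(1-z)(1-w)-s$. Then $H_j$ is represented by $Y$, and $q_j$ by $-(X+cY)$. The square is represented by
\[
(z^2-tz+p)(w^2-tw+p)=sX^2+(1-p-s)XY+pY^2.
\]
Thus \eqref{d2} is the identity
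\[
-\Lambda XY=sX^2+(1-p-s)XY+pY^2-(X+cY)\big(sX+\tfrac pcY\big).
\]

Let $\lambda=s/\Lambda$ and $\hat H_j=H_j+\lambda q_j$. By \eqref{d2}, $p\hat H_j-\hat H_{j+1}\ge-\lambda\frac pcq_j$. Define
\[
V_j=p^{-j}\Big(\|y_j\|^2+\frac cp(j+N-k)\hat H_j\Big).
\]
For $0\le j<k$, \eqref{d1} gives
\begin{align*}
p^{j+1}(V_j-V_{j+1})&=(1-c\lambda)q_j+\frac cp(j+1+N-k)(p\hat H_j-\hat H_{j+1})\\
&\ge\big(1-\lambda(c+N)\big)q_j=\frac{p+s-1}{\Lambda}\,q_j\ge0 .
\end{align*}
Since $cN/p=1/s$ and $\hat H_k\ge H_k$, we obtain $\|d_k\|^2/(sp^k)\le V_k\le V_0$.

In case (a), $V_0=\|y_0\|^2$. In case (b) it suffices to show that $\hat H_0\le0$. Put $r=\sqrt p$ and $\xi=(1+r)c+r$. Then $\Lambda=\xi^2/c$, so $\lambda=c(1+r)^2/\xi^2\le(1+r)/\xi$. The identity $(z+r)(w+r)=(1+r)X-rY$ now yields
\[
0\le\|y_1+ry_0\|^2=-(1+r)q_0-\xi H_0\le-\xi\hat H_0 .
\]
\end{proof}

\subsection{Convergence result}

\begin{theorem}[Exact rate of $\cQ$-based regularity]\label{t_coco}
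For all $k\in\N$ and $\ell\in\,]0,2[$,
\begin{equation}\label{exact}
\Gamma_k(\ell)=r^{2k}(1-r)\Big(1+\frac{2+\ell}{2-\ell}\,r\Big),
\end{equation}
where
\[
r=\max\{r_k,\ \ell-1\},\qquad
r_k=\frac{(2k+1)\ell+\sqrt{\ell^2+16k(k+1)}}{2(k+1)(2+\ell)} .
\]
Equality in \eqref{rate} is attained by linear operators on $\R^2$.
\end{theorem}
\begin{proof}
Write
\[
\psi(t)=\frac{1-\mu+2\mu t-(1+\mu)t^2}{1-\mu}=(1-t)\Big(1+\frac{2+\ell}{2-\ell}\,t\Big).
\]
The number $r_k$ is the positive root of
\[
\chi(t)=(k+1)(1+\mu)t^2-(2k+1)\mu t-k(1-\mu).
\]
Since $\chi(0)\le0$ and $\chi(1)=1$, we have $0<r<1$ and $\chi(r)\ge0$.

{\it Lower bound.} As $2\mu-1\le r<1$, there is an angle $\phi$ with $r=\mu+(1-\mu)\cos\phi$. In Fact \ref{f_plane}, take $\zeta=\mu(1-\re^{\ri\phi})$ and $\omega=-(1-\mu)r^{-1}\sin\phi$. Then $(1-\zeta)\re^{-\ri\phi}=r(1+\ri\omega)$. Hence $z=r\re^{\ri\phi}$ and $|1-z|^2=1+r^2-2r\cos\phi=\psi(r)$.

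{\it Upper bound for $k\ge1$.} Put $\alpha=1-\mu+\mu r>0$ and $\alpha'=1+\mu-\mu/r$. Then
\begin{equation}\label{crit}
(k+1)r^2\alpha'-k\alpha=\chi(r)\ge0,
\end{equation}
so $\alpha'>0$. Inserting $2\|u\|\|v\|\le r\|u\|^2+\|v\|^2/r$ into \eqref{limacon} gives
\[
\alpha\|u\|^2-\alpha'\|v\|^2-(1-\mu)\|u-v\|^2\ge0 .
\]
Choose $p=r^2$, $s=\psi(r)$ and $c=(1-\mu)/\alpha'$. Then $p+cs=\alpha/\alpha'$, and the last inequality says that $q(u,v)\ge0$. The index pairs $(j,\star)$ and $(j,j+1)$ give the two inequalities required in Lemma \ref{l_disc}. Also $s\ge1-r^2$, so $p+s\ge1$. By \eqref{crit}, $N=p/(\alpha/\alpha'-p)\ge k$, with equality if $r=r_k$. If instead $r=\ell-1$, then $s=\ell^2=(1+r)^2$. In both cases Lemma \ref{l_disc} gives $\|d_k\|^2\le r^{2k}\psi(r)\|y_0\|^2$.

{\it Upper bound for $k=0$.} By Lemma \ref{l_lim} we may assume $y_0\ne0$. With $t=\|y_1\|/\|y_0\|$, inequality \eqref{limacon} and the triangle inequality give
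\[
\|d_0\|^2\le\min\{\psi(t),(1+t)^2\}\,\|y_0\|^2.
\]
The maximum of $\psi$ on $[\ell-1,+\infty[$ is $\psi(r)$. For $t<\ell-1$, we have $(1+t)^2<\ell^2=\psi(\ell-1)\le\psi(r)$.
\end{proof}

\begin{remark}\label{r_coco}
{\rm(i)} Multiplication by $z$ is $\frac2{4-\ell}$-averaged exactly when $z$ lies in the disc $|z|^2+(1-\mu)|1-z|^2\le1$. Since $(1-\mu)\psi(r)=1-r^2-\mu(1-r)^2$, our extremal point is interior to this disc. By the maximum modulus principle for $z^k(1-z)$, the constant $\Gamma_k(\ell)$ is strictly smaller than any constant valid for all $\frac2{4-\ell}$-averaged operators.

{\rm(ii)} For fixed $\ell$, we have $r_k=1-\frac1{2k}+O(k^{-2})$, and hence $k\,\Gamma_k(\ell)\to\frac{2}{\re(2-\ell)}$. The factor $\frac2{2-\ell}$ is thus unavoidable under Assumption \ref{a1}.
\end{remark}

\section{The G-FBS algorithm with a gradient}
Assumption \ref{a2} is in force in this section. We write
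\begin{gather*}
\delta_j=g_j-g_{j+1},\qquad c_j=\ip{\delta_j}{d_j},\qquad s_j=\ip{a_j}{y_{j+1}},\\
\gamma_j=\ip{g_j}{y_j},\qquad t_j=\ip{g_j}{d_j}.
\end{gather*}
Lemma \ref{l_red}, applied to the pairs $(j,\star)$, $(\star,j)$ and $(j,j+1)$, gives
\begin{gather}
s_j\ge0,\qquad\|\delta_j\|^2\le\ell c_j,\qquad
\tfrac1{2\ell}\|g_j\|^2\le f_j\le\gamma_j-\tfrac1{2\ell}\|g_j\|^2,\label{basic}\\
t_j\le f_j-f_{j+1}+c_j-\tfrac1{2\ell}\|\delta_j\|^2.\label{work}
\end{gather}
In particular, $0\le f_j\le\gamma_j$ and $\|g_j\|^2\le\ell\gamma_j$. The benefit of a gradient lies in \eqref{work}, which lets the terms $t_j$ be summed by parts.

\subsection{A weighted energy inequality}
For a real number $N>0$, put $\rho=1+1/N$ and
\begin{gather*}
m_j=y_j-2y_{j+1}+\rho y_{j+2}=d_j-\rho d_{j+1}+\tfrac1Ny_{j+1},\\
K_j=\|d_j\|^2-\tfrac1N\|y_{j+1}\|^2,\qquad
\hat K_j=\|a_j\|^2-\tfrac1N\|y_{j+1}\|^2,\\
\Delta=\|y_0\|^2-(N+1)\rho^k\|d_k\|^2 .
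\end{gather*}
When $N=k$, the inequality $\Delta\ge0$ is \eqref{rate} with $\Gamma=P_k$.

\begin{lemma}\label{l_master}
Let $k\ge1$, and take weights
\[
0=b_{-1}\le b_0\le\dots\le b_{k-1}=N,\qquad 0=w_{-1}\le w_0\le\dots\le w_{k-1}.
\]
Put $u_j=b_j+w_j$. For $0\le j<k$, put $\sigma_j=b_j-b_{j-1}$ and $\tau_j=u_j-u_{j-1}$, and let $\tau_{-1}=\tau_k=0$. Then
\begin{equation}\label{master}
\begin{split}
\Delta\ge{}&\sum_{j=0}^{k-1}\rho^j\Big[(1-\sigma_j)\big(\hat K_j-\|g_j\|^2\big)+2\Big(1-\frac{b_j}N\Big)s_j+R_j+2w_j\ip{g_{j+1}}{m_j}\Big]\\
&+2\sum_{j=0}^k\rho^jG_j-2(1-w_{k-1})\rho^kt_k,
\end{split}
\end{equation}
where
\begin{align*}
R_j&=b_j\big(\|m_j\|^2-2\ip{\delta_j}{m_j}\big)+2u_{j-1}c_j+\frac{\tau_j}\ell\|\delta_j\|^2,\\
G_j&=\Big(1-\frac{u_{j-1}}{N+1}\Big)\gamma_j-\Big(\tau_j-\frac{\tau_{j-1}}\rho\Big)f_j .
\end{align*}
\end{lemma}
\begin{proof}
Expanding in $d_j$, $d_{j+1}$ and $y_{j+1}$ gives
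\[
K_j-\rho K_{j+1}=\|m_j\|^2+2\rho\ip{d_j-d_{j+1}}{d_{j+1}}-\tfrac2N\ip{d_j}{y_{j+1}} .
\]
By \eqref{mono}, $\ip{d_j-d_{j+1}}{d_{j+1}}\ge\ip{\delta_j}{d_{j+1}}$. Substitute $\rho d_{j+1}=d_j+\frac1Ny_{j+1}-m_j$ in the latter product, and also in $\rho t_{j+1}$. This gives
\begin{align}
K_j-\rho K_{j+1}&\ge\|m_j\|^2-2\ip{\delta_j}{m_j}+2c_j-\tfrac2N(s_j+\gamma_{j+1}),\label{e1}\\
t_j-\rho t_{j+1}&=c_j+\ip{g_{j+1}}{m_j}-\tfrac1N\gamma_{j+1}.\label{e2}
\end{align}

Next, $\|y_j\|^2-\rho\|y_{j+1}\|^2=K_j+2(s_j+\gamma_j-t_j)$. Multiplying by $\rho^j$ and summing over $0\le j\le k$, we find
\[
\Delta=\sum_{j=0}^{k-1}\rho^jK_j-N\rho^kK_k+2\sum_{j=0}^k\rho^j(s_j+\gamma_j-t_j).
\]
Summation by parts turns this into
\begin{align*}
\Delta={}&\sum_{j=0}^{k-1}\rho^j\big[(1-\sigma_j)(K_j-2t_j)+b_j(K_j-\rho K_{j+1})+2w_j(t_j-\rho t_{j+1})-2\tau_jt_j\big]\\
&+2\sum_{j=0}^k\rho^j(s_j+\gamma_j)-2(1-w_{k-1})\rho^kt_k .
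\end{align*}
In the bracket, use $K_j-2t_j=\hat K_j-\|g_j\|^2$ for the first term, and \eqref{e1}, \eqref{e2} and \eqref{work} for the other three. Drop $s_k\ge0$ and collect the coefficients of $c_j$, $\gamma_j$ and $f_j$. The result is \eqref{master}.
\end{proof}

For $\cB=0$ and $b_j=j+1$, this is a rearrangement of the certificate in \cite{guyang,az}. The weights $w_j$ serve to remove the last term of \eqref{master}, which has no sign.

\subsection{Two estimates for long steps}
When $\ell$ is close to $2$, we let $b_j$ start slowly. In this subsection $1\le\ell<2$, and
\[
\theta=\frac{2-\ell}8\le\frac18,\qquad
\bar\sigma_j=\min\{1,\theta(1+\theta)^j\},\qquad
\bar b_j=\sum_{i=0}^j\bar\sigma_i,
\]
with $\bar\sigma_{-1}=\bar b_{-1}=0$. Let $n$ be the first index with $\bar\sigma_n=1$. Then $1+\bar b_{j-1}=(1+\theta)^j$ for $0\le j\le n$. For all $j\ge0$, we have $\bar b_{j-1}\ge\theta j$ and $0\le\bar\sigma_j-\bar\sigma_{j-1}\le\theta$. Since $8\theta\le1$, it follows that
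\begin{equation}\label{margin}
8\theta(1-\bar\sigma_j)+\bar\sigma_{j-1}-4\theta\ge8\theta(1-\theta)-4\theta\ge3\theta .
\end{equation}

\begin{lemma}[Slow start]\label{l_slow}
In Lemma \ref{l_master}, let $k>n$ and $\sigma_j\ge\bar\sigma_j$ for all $j<k$. Then the following hold.
\begin{itemize}
\item[\rm(i)] We have
\[
\sum_{j=0}^{k-1}\rho^jR_j\ge\sum_{j=0}^{k-1}\rho^j\big[2\theta^2j(\|m_j\|^2+c_j)-(\sigma_j-\bar\sigma_j)c_j\big]-4\theta\sum_{j=0}^n\rho^j\gamma_j .
\]
\item[\rm(ii)] If $j\le n$, $\sigma_j=\bar\sigma_j$ and $\tau_j\ge\tau_{j-1}$, then $2G_j-(1-\sigma_j)\|g_j\|^2-4\theta\gamma_j\ge\kappa_j\gamma_j$, where
\[
\kappa_j=8\theta(1-\bar\sigma_j)-4\theta-2(w_j-w_{j-1})+2\,\frac{N\tau_{j-1}-u_{j-1}}{N+1}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{basic} and $\sqrt{\ell/2}=\sqrt{1-4\theta}\le1-2\theta$,
\[
2\ip{\delta_j}{m_j}\le2\sqrt{\ell c_j}\,\|m_j\|\le(1-2\theta)(\|m_j\|^2+2c_j).
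\]
Since $u_{j-1}\ge b_{j-1}\ge\bar b_{j-1}$, $\tau_j\ge\sigma_j$ and $\|\delta_j\|^2\le2c_j$, we get
\begin{align*}
R_j&\ge b_{j-1}\big(\|m_j\|^2-2\ip{\delta_j}{m_j}+2c_j\big)+\sigma_j\big(\|m_j-\delta_j\|^2-\tfrac12\|\delta_j\|^2\big)\\
&\ge2\theta\bar b_{j-1}(\|m_j\|^2+2c_j)-\tfrac12\bar\sigma_j\|\delta_j\|^2-(\sigma_j-\bar\sigma_j)c_j .
\end{align*}
For $j<n$, we have $\bar\sigma_j=\theta\bar b_{j-1}+\theta$ and $\|\delta_j\|^2\le4(\gamma_j+\gamma_{j+1})$. Therefore
\[
\tfrac12\bar\sigma_j\|\delta_j\|^2\le\theta\bar b_{j-1}c_j+2\theta(\gamma_j+\gamma_{j+1}).
\]
For $j\ge n$, we have $\bar b_{j-1}\ge\frac1\theta-1\ge\frac1{2\theta}$, so $\frac12\bar\sigma_j\|\delta_j\|^2\le c_j\le2\theta\bar b_{j-1}c_j$. Summing and using $\bar b_{j-1}\ge\theta j$ proves (i).

(ii) Use $f_j\le\gamma_j$, $\|g_j\|^2\le\ell\gamma_j$ and $2-\ell=8\theta$.
\end{proof}

A slow start leaves the terms $\hat K_i$, $i<n$, in \eqref{master}. To lose nothing, we compare them with one distant iterate by means of the monotonicity of $\cA$. Define real numbers $C_l,S_l$ by
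\[
(1+\ri/\sqrt N)^l=C_l+\ri S_l/\sqrt N .
\]
Then $C_l^2+S_l^2/N=\rho^l$. For fixed $l$, we have $C_l\to1$ and $S_l\to l$ as $N\to\infty$.

\begin{lemma}[Long-range comparison]\label{l_far}
Let $0\le i<h$, and write $C=C_{h-i}$, $S=S_{h-i}$ and $\varrho=\rho^{h-i}$. If $S>0$, then
\[
\hat K_i-\varrho\hat K_h\ge\frac2S\big[(C-\varrho)s_i+\varrho(C-1)s_h\big]-\varrho\,\Big\|g_h+\sum_{l=i+1}^{h-1}\frac{S_{l-i}}S\,m_l\Big\|^2 .
\]
\end{lemma}
\begin{proof}
Put $y=y_{i+1}$, $y'=y_{h+1}$, $v=(Cy-\varrho y')/S$ and $v'=(y-Cy')/S$. The recurrence $y_j=2y_{j+1}-\rho y_{j+2}+m_j$, run backwards, has characteristic roots $1\pm\ri/\sqrt N$. Solving it from $y_{h+1}$ and $y_h$ gives
\[
y=Cy'+Sd_h+\sum_{l=i+1}^{h-1}S_{l-i}m_l .
\]
The vector inside the norm in the statement is therefore $v'-a_h$.

From $y=Cy'+Sv'$ and $v=Cv'-\frac SNy'$, we obtain
\[
\|v\|^2+\tfrac1N\|y\|^2=\varrho\big(\|v'\|^2+\tfrac1N\|y'\|^2\big).
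\]
Combine this with $\|a_i\|^2\ge2\ip{a_i}v-\|v\|^2$ and $\|a_h\|^2=2\ip{a_h}{v'}-\|v'\|^2+\|v'-a_h\|^2$. This gives
\[
\hat K_i-\varrho\hat K_h\ge2\big(\ip{a_i}v-\varrho\ip{a_h}{v'}\big)-\varrho\|v'-a_h\|^2 .
\]
Finally,
\[
S\big(\ip{a_i}v-\varrho\ip{a_h}{v'}\big)=\varrho\ip{a_i-a_h}{y-y'}+(C-\varrho)s_i+\varrho(C-1)s_h,
\]
and the first term on the right is nonnegative by \eqref{mono}.
\end{proof}

\subsection{Convergence result}

\begin{theorem}[Exact rate with a gradient]\label{t_grad}
The following hold.
\begin{itemize}
\item[\rm(i)] {\rm[Short steps]} If $0<\ell\le1$, then $\Gg_k(\ell)=P_k$ for every $k\ge3$. For $k\le2$, one has $\Gg_k(\ell)>P_k$ for every $\ell\in\,]0,2[$.
\item[\rm(ii)] {\rm[Explicit bound for long steps]} If $1\le\ell<2$ and $k>D(\ell):=\frac{24}{2-\ell}\log\frac8{2-\ell}$, then
\[
\frac1{\re(k+1)}\le\Gg_k(\ell)\le\frac1{\re\,(k-D(\ell))}.
\]
\item[\rm(iii)] {\rm[Exactness for all steps]} For every $\ell\in\,]0,2[$ there is $k_0(\ell)$ such that $\Gg_k(\ell)=P_k$ for all $k\ge k_0(\ell)$.
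\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{lower}, $\Gg_k(\ell)\ge P_k\ge\frac1{\re(k+1)}$ for $k\ge1$. It remains to prove the upper bounds and to treat $k\le2$.

\medskip
(i) Let $k\ge3$. By Remark \ref{r_assume}-(ii), we may take $\ell=1$. In Lemma \ref{l_master}, choose
\begin{equation}\label{weights}
N=k,\qquad b_j=j+1,\qquad w_j=\frac j{k-1}\qquad(0\le j<k).
\end{equation}
Then $\sigma_j=1$ and $w_{k-1}=1$. Also $\tau_0=1$, and $\tau_j=\frac k{k-1}$ for $1\le j<k$. A direct computation gives $G_0=\gamma_0-f_0$ and, for $1\le j\le k$,
\begin{equation}\label{Gj}
G_j=\frac k{k^2-1}\big[(k-j)(\gamma_j-f_j)+\pi_jf_j\big],\qquad
\pi_j=\begin{cases}k-3,&j=1,\\ k-1-j,&2\le j<k,\\ k,&j=k.\end{cases}
\end{equation}
Hence every $G_j$ is nonnegative, and $2G_k\ge2f_k\ge\|g_k\|^2$.

Next, minimize over $m_j$, and use $c_j\ge\|\delta_j\|^2$ and $2\ip{\delta_j}{g_{j+1}}=\|g_j\|^2-\|g_{j+1}\|^2-\|\delta_j\|^2$:
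\begin{align*}
R_j+2w_j\ip{g_{j+1}}{m_j}
&\ge(u_j+u_{j-1})\|\delta_j\|^2-\frac1{b_j}\|b_j\delta_j-w_jg_{j+1}\|^2\\
&=u_{j-1}\|\delta_j\|^2+w_j\|g_j\|^2-w_j\Big(1+\frac{w_j}{b_j}\Big)\|g_{j+1}\|^2\\
&\ge w_j\big(\|g_j\|^2-\rho\|g_{j+1}\|^2\big).\qquad\text{[by $w_j/b_j\le1/k$]}
\end{align*}
As $w_j$ increases to $1$, these terms, multiplied by $\rho^j$, add up to at least $-\rho^k\|g_k\|^2$. So \eqref{master} gives $\Delta\ge\rho^k(2G_k-\|g_k\|^2)\ge0$.

For $k\le2$, take $\cH=\C$, $\cQ=\cI$, $\cA x=\ri\omega x$ and $x^\star=0$. For $t>0$, let $f$ be a convex function of $\operatorname{Re}x$ with
\[
\nabla f(x)=\min\{t,\ \ell\max\{\operatorname{Re}x,0\}\}.
\]
Assumption \ref{a2} holds. Put $z=1/(1+\ri\omega)$. If $\operatorname{Re}x^j\ge t/\ell$ for all $j\le k$, then $x^{j+1}=z(x^j-t)$ for these $j$, and
\[
x^k-x^{k+1}=z^{k+1}(\ri\omega x^0+t).
\]
For $k\in\{1,2\}$, take $\omega=k^{-1/2}$ and $x^0=1$. Since $k\arctan k^{-1/2}<\pi/2$, we have $\operatorname{Re}z^j>0$ for $j\le k$. The condition on $\operatorname{Re}x^j$ therefore holds for small $t$, and $|x^k-x^{k+1}|^2=(1+kt^2)P_k>P_k$. For $k=0$, take $x^0=(1-\ri)/\sqrt2$, $t=\ell/\sqrt2$ and $\omega=1/\ell$. Then $|x^0-x^1|^2=1+t^2/(1+\omega^2)>P_0$.

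\medskip
(ii) Since $\log(1+\theta)\ge\frac89\theta$ and $\theta\le\frac18$,
\[
n+\frac3\theta\le1+\frac9{8\theta}\log\frac1\theta+\frac3\theta\le\frac3\theta\log\frac1\theta=D(\ell).
\]
Thus $M:=k-n\ge3/\theta$. In Lemma \ref{l_master}, choose $b_j=\bar b_j$, $w_j=0$ and $N=\bar b_{k-1}\ge M$. We estimate the terms of \eqref{master} with the help of Lemma \ref{l_slow}.

For $j\le n$, we have $\bar b_{j-1}\le(1+1/\theta)\bar\sigma_{j-1}$. Also $2(N-1-1/\theta)\ge N+1$. The last term of $\kappa_j$ is therefore at least $\bar\sigma_{j-1}$, and $\kappa_j\ge0$ by \eqref{margin}. For $n<j<k$, we have $G_j\ge\frac{N-b_{j-1}}{N+1}f_j\ge0$. At the last index, $G_k\ge f_k$, so
\[
2G_k-2t_k\ge\tfrac1\ell\|g_k\|^2-2\ip{g_k}{d_k}\ge-2\|d_k\|^2.
\]
Finally, $\hat K_j\ge-\|y_0\|^2/N$, because $\|y_{j+1}\|\le\|y_0\|$ by Lemma \ref{l_lim}. Altogether,
\[
\Delta\ge-\frac1N\sum_{j<n}\rho^j\|y_0\|^2-2\rho^k\|d_k\|^2=-(\rho^n-1)\|y_0\|^2-2\rho^k\|d_k\|^2 .
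\]
This says that $(N-1)\rho^M\|d_k\|^2\le\|y_0\|^2$. Since $\rho^M\ge\re^{M/(N+1)}\ge\frac{\re M}{N+1}$, we conclude that $(N-1)\rho^M\ge\re(M-2)\ge\re(k-D(\ell))$.

\medskip
(iii) By (i), we may assume $\ell\ge1$. Fix an integer $J>n$, to be chosen in Step-4, and let $k$ be large in terms of $\ell$ and $J$. Below, $M_1$ and $M_2$ denote constants depending only on $\ell$. The symbol $o(1)$ denotes a quantity whose modulus is bounded by a function of $(\ell,J,k)$ that tends to $0$ as $k\to\infty$. Neither depends on the operators or on the iterates.

Take $N=k$, so that $1\le\rho^j\le\re$ for $j\le k$. Take $w_j=j/(k-1)$, so that the last term of \eqref{master} vanishes. Let $E=\sum_{j<n}(1-\bar\sigma_j)$. For each $h\in\{n+1,\dots,J\}$, apply Lemma \ref{l_master} with
\[
\sigma_h=1+E,\qquad\sigma_j=\bar\sigma_j\quad(j\ne h).
\]
Then $b_j=j+1$ for $j\ge h$, and in particular $b_{k-1}=N$. Define
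\begin{align*}
\Sigma&=\sum_{j=1}^{k-1}j\big(\|m_j\|^2+c_j\big)+\sum_{j=0}^J(\gamma_j+s_j)+\sum_{j=0}^{k-1}\frac{k-j}k\|g_j\|^2+\|g_k\|^2,\\
\varepsilon_h&=\gamma_h+c_h+\frac1h\sum_{l=1}^{h-1}l^2\|m_l\|^2 .
\end{align*}
All terms here are nonnegative, and $\Delta$ and $\Sigma$ do not depend on $h$.

\smallskip
{\it Step-1: the positive part.} We claim that the terms of \eqref{master} other than those containing $\hat K_j$ or $\ip{g_{j+1}}{m_j}$ add up to at least $2\theta^2\Sigma-M_1\varepsilon_h$. Lemma \ref{l_slow}-(i) gives
\[
\sum_{j<k}\rho^jR_j\ge2\theta^2\sum_{j<k}j(\|m_j\|^2+c_j)-\re Ec_h-4\theta\sum_{j\le n}\rho^j\gamma_j .
\]
The coefficient of $s_j$ is nonnegative, and it is at least $1$ for $j\le J$. For $j>n$, the term $-(1-\sigma_j)\|g_j\|^2$ is nonnegative. The remaining terms fall into three ranges.
\begin{itemize}
\item For $j\le n$, Lemma \ref{l_slow}-(ii) applies. By \eqref{margin},
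\[
\kappa_j=8\theta(1-\bar\sigma_j)+2\bar\sigma_{j-1}-4\theta+o(1)\ge2\theta.
\]
\item For $n<j\le J+1$, we have $u_{j-1}/(k+1)=o(1)$. Moreover, $\tau_j-\tau_{j-1}/\rho$ is at most $o(1)$ if $j\ne h$, and at most $E+o(1)$ if $j=h$. Hence $2G_j\ge\gamma_j$ for $j\ne h$, and $2G_h\ge\gamma_h-2E\gamma_h$.
\item For $j\ge J+2$, the weights in $G_j$ are those of \eqref{weights}. By \eqref{Gj} and \eqref{basic}, $2G_j\ge\frac{k-j}{2k}\|g_j\|^2$ for $j<k$, and $2G_k\ge\frac12\|g_k\|^2$.
\end{itemize}
Since $\gamma_j+\|g_j\|^2\le3\gamma_j$ and $3\theta\le1$, the claim follows.

\smallskip
{\it Step-2: the cross terms.} Since $w_0=0$ and $w_j^2/j\le1/(k-1)$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{j<k}2\rho^jw_j\ip{g_{j+1}}{m_j}\Big|\le2\re\,\Sigma^{1/2}\Big(\frac1{k-1}\sum_{j=0}^k\|g_j\|^2\Big)^{1/2}.
\]
The indices $j\le k-\sqrt k$ contribute at most $\sqrt k\,\Sigma$ to the last sum. There are at most $\sqrt k+1$ other indices. For each of them $j\ge\sqrt k$, and so
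\[
\|g_j\|^2\le2\|g_k\|^2+2\sqrt k\sum_{l=j}^{k-1}\|\delta_l\|^2\le2\|g_k\|^2+4\sum_{l=j}^{k-1}l\,c_l\le4\Sigma .
\]
Hence $\sum_{j\le k}\|g_j\|^2\le(5\sqrt k+4)\Sigma$, and the cross terms are $o(1)\Sigma$.

\smallskip
{\it Step-3: the terms $\hat K_j$.} By the choice of $\sigma_h$,
\[
\sum_{j<k}\rho^j(1-\sigma_j)\hat K_j=\sum_{i<n}(1-\bar\sigma_i)\rho^i\big(\hat K_i-\rho^{h-i}\hat K_h\big).
\]
Lemma \ref{l_far} applies for large $k$, and its coefficients of $s_i$ and $s_h$ are $o(1)$. For $i<l<h$ we also have $0<S_{l-i}/S_{h-i}\le2(l-i)/(h-i)\le2l/h$. Therefore
\[
\Big\|g_h+\sum_{l=i+1}^{h-1}\frac{S_{l-i}}{S_{h-i}}m_l\Big\|^2\le2\|g_h\|^2+8\Big(\sum_{l=1}^{h-1}\frac lh\|m_l\|\Big)^2\le8\varepsilon_h .
\]
The terms $\hat K_j$ thus add up to at least $-o(1)\Sigma-M_2\varepsilon_h$, with $M_2=8\re E$.

\smallskip
{\it Step-4: averaging over $h$.} Steps 1--3 show that
\begin{equation}\label{final}
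\Delta\ge\big(2\theta^2-o(1)\big)\Sigma-(M_1+M_2)\varepsilon_h,\qquad n<h\le J.
\end{equation}
Since $\sum_{h>l}h^{-2}\le1/l$,
\[
\sum_{h=n+1}^J\frac{\varepsilon_h}h\le\sum_{h=n+1}^J(\gamma_h+c_h)+\sum_{l=1}^{J-1}l\|m_l\|^2\le\Sigma .
\]
Choose $J$, depending only on $\ell$, so that $\sum_{h=n+1}^J1/h\ge(M_1+M_2)/\theta^2$. Then some $h$ satisfies $(M_1+M_2)\varepsilon_h\le\theta^2\Sigma$. For this $h$, \eqref{final} gives $\Delta\ge(\theta^2-o(1))\Sigma$. Hence $\Delta\ge0$ once $k$ exceeds a threshold that depends only on $\ell$.
\end{proof}

\begin{remark}\label{r_delay}
{\rm(i)} The order of $D(\ell)$ is optimal. Put $\epsilon=2-\ell<1$, and suppose that $\Gg_k(\ell)\le1/(\re(k-D))$ for all $k>D$, where $D\ge0$. At $k=\lceil D+1/\epsilon\rceil$, \eqref{lower} gives $(1-\epsilon)^{2k}\le\epsilon$. Hence
\[
D\ge\Big(\frac12-o(1)\Big)\frac1\epsilon\log\frac1\epsilon\qquad(\epsilon\downarrow0).
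\]
Taking $k=\max\{k_0(\ell),\lceil1/\epsilon\rceil\}$ gives the same lower bound for $k_0(\ell)$.

{\rm(ii)} By Remark \ref{r_coco}-(ii), $\Gamma_k(\ell)/\Gg_k(\ell)\to\frac2{2-\ell}$ as $k\to\infty$. So no argument that uses only the cocoercivity of $\nabla f$ can prove Theorem \ref{t_grad}.
\end{remark}

\section{Applications to the primal-dual splitting algorithms}\label{sec_app}
Consider the problem
\[
\min_u\ f(u)+h(u)+g(Lu).
\]
Here $L$ is a bounded linear operator between real Hilbert spaces, $h$ and $g$ are proper, lower semi-continuous and convex, and $f$ is convex with a $\beta$-Lipschitz gradient, $\beta>0$. For $x=(u,v)$, put
\[
\cA x=\big(\partial h(u)+L^*v\big)\times\big(\partial g^*(v)-Lu\big),\qquad\cB x=(\nabla f(u),0),
\]
and let $x^\star\in\zer(\cA+\cB)$. In this section $\tau,\sigma>0$ are step sizes. The following two representations by \eqref{gfbs} are known; see \cite[Sect. 5]{xue}.

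\begin{example}[Condat--V\~u algorithm \cite{condat,vu}]\label{ex_cv}
Let $\sigma\tau\|L\|^2<1$. The iteration and its metric are
\[
\left\lfloor\begin{array}{l}
u^{k+1}=\prox_{\tau h}\big(u^k-\tau\nabla f(u^k)-\tau L^*v^k\big),\\
v^{k+1}=\prox_{\sigma g^*}\big(v^k+\sigma L(2u^{k+1}-u^k)\big),
\end{array}\right.
\qquad
\cQ=\begin{bmatrix}\frac1\tau I&-L^*\\-L&\frac1\sigma I\end{bmatrix}.
\]
We set $\ell=\tau\beta/(1-\sigma\tau\|L\|^2)$.
\end{example}

\begin{example}[PAPC \cite{lv,chz,dst}]\label{ex_papc}
Let $h=0$ and $\sigma\tau\|L\|^2\le1$. The iteration is
\[
\left\lfloor\begin{array}{l}
v^{k+1}=\prox_{\sigma g^*}\big(v^k+\sigma L(u^k-\tau\nabla f(u^k)-\tau L^*v^k)\big),\\
u^{k+1}=u^k-\tau\nabla f(u^k)-\tau L^*v^{k+1},
\end{array}\right.
\]
and $\cQ=\frac1\tau I\oplus(\frac1\sigma I-\tau LL^*)$. We set $\ell=\tau\beta$. If $\sigma\tau\|L\|^2=1$, the metric may have a kernel, and its range need not be closed.
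\end{example}

\begin{proposition}
In Examples \ref{ex_cv} and \ref{ex_papc}, suppose that $\ell<2$. Then
\[
\|x^{k+1}-x^k\|_\cQ^2\le\frac{k^k}{(k+1)^{k+1}}\|x^0-x^\star\|_\cQ^2
\]
for all $k\ge k_0(\ell)$, and for all $k\ge3$ if $\ell\le1$. For each algorithm and each such $k$, equality holds on some instance with $\|x^0-x^\star\|_\cQ>0$.
\end{proposition}
\begin{proof}
In both examples $\|(u,v)\|_\cQ^2\ge\frac\beta\ell\|u\|^2$, and hence $\|(p,0)\|_*^2\le\frac\ell\beta\|p\|^2$. The Baillon--Haddad theorem \cite[Corollary 18.17]{bc} states that $\nabla f$ is $\beta^{-1}$-cocoercive. Thus Assumption \ref{a2} holds, and Theorem \ref{t_grad} gives the bound.

For equality, let both spaces be $\R$, and take $f=h=g^*=0$ and $\sigma\tau L^2=1/(k+1)$. In both examples $\det\cQ=\frac1{\sigma\tau}-L^2=kL^2$. Thus $\cQ^{-1/2}\cA\cQ^{-1/2}$ is skew with determinant $1/k$. In the variables $\sqrt\cQ\,x^j$, the iteration is that of Fact \ref{f_plane} with $\zeta=0$ and $\omega^2=1/k$.
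\end{proof}

\section{Conclusions}
The best constant in the rate estimate of \cite[Theorem 3.1]{xue} is given by \eqref{exact} for every $k$ and every admissible step size. If the forward operator is a gradient, the best constant is that of the PPA, from $k=3$ on when $\ell\le1$, and from some $k_0(\ell)$ on for every $\ell<2$.

The exact value of $\Gg_k(\ell)$ below these thresholds is not determined here. For $\ell>1$, the threshold produced by the averaging argument is very large, and we do not know whether the smallest $k_0(\ell)$ has the order of the lower bound in Remark \ref{r_delay}.

\end{document}
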